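# Covariate-assisted clustering at the Bayes limit, on sparse blockmodels and on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks often come with many node covariates, each of which says little about the communities. We find the smallest mis-clustering rate that any method can achieve when there are two communities and the number of Gaussian covariates is proportional to the number of nodes. We also give a polynomial-time algorithm that achieves it. The result holds in the contextual stochastic blockmodel at every fixed mean degree, assortative or not. It also holds on an arbitrary graph, for almost every strength of dependence, when the labels follow the Gibbs law for which covariate-assisted spectral clustering relaxes the posterior mode. In both cases the rate is determined by a scalar equation with at most one positive root. The algorithm starts from the leading eigenvector of a graph matrix plus a multiple of the covariate Gram matrix, and this eigenvector alone reaches the recovery threshold. At that threshold, the graph multiplies the effective number of covariates by the sum of the squared label correlations.

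*Keywords:* Bayes risk; Hidden Markov random field; Message passing; Node covariate; Stochastic blockmodel.

## 1. INTRODUCTION

A tissue sample, a brain scan or a collection of linked documents yields a graph together with a long vector of measurements on each node. Often neither source reveals the communities clearly. An analyst then wants to know how accurate a joint analysis could be, how much the graph contributes, and whether the best accuracy is computationally within reach.

Binkiewicz et al. (2017) proposed clustering with the leading eigenvectors of $L_\tau+\alpha XX^T$, where $L_\tau$ is a regularized Laplacian and $X$ holds the covariates. They proved an upper bound on the error and a separate lower bound, which do not match. They left open how to quantify the contributions of the two sources.

Later work made the theory sharper in the contextual stochastic blockmodel. Deshpande et al. (2018) predicted the threshold for doing better than chance. Lu & Sen (2023) proved it at bounded degree, and Gong et al. (2026) treated several layers. The optimal error is known when degrees diverge (Abbe et al., 2022; Ma & Nandy, 2023). At bounded degree, Duranthon & Zdeborová (2023) conjectured that a combination of belief propagation and approximate message passing is optimal. We know of no proof that identifies the optimal error there.

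These results concern graphs that are locally trees or have mean-field structure. Spatial graphs and brain graphs have many short cycles. For them it is natural to condition on the graph and give the labels a Gibbs law, as in image analysis (Geman & Geman, 1984). Section 3.1 shows that $L_\tau+\alpha XX^T$ is exactly the matrix in the resulting posterior. Lee et al. (2025) study this model in fixed dimension, with an efficiency theory for mean-field graphs. In high dimension, Zhang & Weinberger (2022) and Kaddouri & Ndaoud (2026) treat the path.

This paper determines the optimal mis-clustering rate in both models and attains it in polynomial time. The algorithm is described in §2. Its error is found in §3.2, and §3.3 shows that no estimator does better. In the blockmodel this establishes the conjectured optimality for a spectrally initialized variant of message passing. In the Gibbs model it requires no assumption on the geometry or the degrees of the graph.

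The central fact is a law of diminishing returns: the posterior accuracy from a noisy copy of the labels, divided by the signal-to-noise ratio of the copy, decreases as that ratio grows. We derive it from an inequality of Ding et al. (2023) on general graphs, and from a channel comparison of Evans et al. (2000) on trees. The blockmodel case also rests on a theorem of Yu & Polyanskiy (2024). We use the state evolution of Berthier et al. (2020) and the treatment of spectral initialization by Mondelli & Venkataramanan (2021). The lower bound adapts the area argument of Deshpande et al. (2017), integrating over the number of covariates.

## 2. METHODOLOGY

### 2.1. Notation

The graph has $N$ nodes and adjacency matrix $A$. Let $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$, where the diagonal matrix $D_\tau$ holds the degrees plus $\tau>0$. The labels are $z\in\{-1,1\}^N$, the covariates are $X\in\mathbb R^{N\times R}$, and $\bar X=N^{-1/2}X$. The mis-clustering rate of $\hat z\in\{-1,1\}^N$ is
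$$\ell(\hat z)=\tfrac12\bigl(1-|\hat z^Tz|/N\bigr).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_N=N^{-1/2}\|x\|$. The positive part of a symmetric matrix $H$ is $H_+$. The vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere, and $e_i$ is a coordinate vector.

### 2.2. Spectral clustering followed by local refinement

The graph enters through what it says about small groups of labels.

**Definition 1** (Local description). A local description consists of an auxiliary graph $\mathcal E$ on the nodes and a law $\pi_i$ on $\{-1,1\}^{S_i}$ for each $i$, where $S_i$ contains $i$ and its neighbours in $\mathcal E$. Each $\pi_i$ is invariant under a global change of sign, and $E_{\pi_i}(z_iz_j)=E_{\pi_j}(z_iz_j)$ for neighbours. Define
$$H_{ij}=E_{\pi_i}(z_iz_j)\,1(j\in S_i),\qquad F_i(y)=\frac{E_{\pi_i}\{z_i\exp(\sum_{j\in S_i}y_jz_j)\}}{E_{\pi_i}\{\exp(\sum_{j\in S_i}y_jz_j)\}}.$$

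The map $F$ is odd, and $\partial F_i/\partial y_i=1-F_i^2$. If $\mathcal E$ has degrees at most $k$, then $\|H\|$ and the Lipschitz constant of $F$ are at most $k+1$. Section 3.1 constructs a description of each order $n=1,2,\ldots$, with a degree bound $k_n$ that does not depend on $N$.

**Algorithm 1.** Given orders $n_0,n$, an integer $T$, and scalars $\eta>0$, $\alpha$ and $\omega_{tj}$:

*Step* 1. Form $G=H_++\eta I$ from the description of order $n_0$.

*Step* 2. Find a unit leading eigenvector $x$ of $\alpha\bar X\bar X^T-G^{-1}$.

*Step* 3. Set $w^0=N^{1/2}x$ and $v^{-1}=0$. Using $F$ of order $n$, compute for $t=0,\ldots,T-1$
$$v^t=\omega_{t1}\bar X^Tw^t-\omega_{t2}v^{t-1},\qquad w^{t+1}=F(\bar Xv^t-\omega_{t3}w^t).$$

*Step* 4. Return $\hat z=\operatorname{sign}(w^T)$.

Step 2 is covariate-assisted spectral clustering with graph matrix $-G^{-1}$. Step 3 alternates between estimating the covariate means and updating the labels.

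### 2.3. Setting the tuning parameters

Set aside $\lceil N^{1/2}\rceil$ columns of $X$, and call them $X'$. Run Algorithm 1 on the other columns for every setting with $n_0,n,T\le M_N$ and with scalars that are ratios of integers bounded by $M_N$ in absolute value. Here $M_N\to\infty$ so slowly that the number of settings and every $2^{k_n}$ used are $O(N)$.

Return the candidate that maximizes $\|X'^T\hat z\|$. This minimizes the within-cluster sum of squares of the held-out covariates when the two centres are constrained to be opposite. We call this procedure the tuned algorithm. It runs in polynomial time and does not use the strength of the covariate signal.

## 3. THEORY

### 3.1. Two models for a graph with node covariates

Throughout,
$$X=(\kappa/N)^{1/2}zu^T+W,\qquad R/N\to\rho, \tag{1}$$
where $\kappa,\rho>0$ are fixed. The entries of $u\in\mathbb R^R$ and $W$ are independent standard normal variables, independent of $(A,z)$. The vector $u$ is unknown.

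**Definition 2** (Blockmodel). Fix $d>0$ and $|\vartheta|<1$. The labels are independent and uniform. Given $z$, edges are independent with probabilities $d(1+\vartheta z_iz_j)/N$.

For the description of order $n$, call a node regular if its ball of radius $n$ is a tree with at most $k_n=n^{2n+1}$ nodes. Join two regular nodes in $\mathcal E$ if their distance is at most $n$. For regular $i$, let $\pi_i$ be the marginal on $S_i$ of the symmetric Markov chain on its ball with correlation $\vartheta$ across each edge. Other nodes have $S_i=\{i\}$.

**Definition 3** (Gibbs model). The graph is fixed. Let $J$ be a known symmetric nonnegative matrix with zero diagonal and $\|J\|\le\Lambda$, where $\Lambda$ is any constant. The labels have law proportional to $\exp(z^TJz/2)$. Write $\Sigma=E(zz^T)$.

Since $\|L_\tau\|\le1$, the choice $J=\beta L_\tau$ is allowed for every graph and every $\beta>0$. By (1), the posterior is then proportional to
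$$\exp\{\beta z^T(L_\tau+\alpha XX^T)z/2\},\qquad \alpha=\kappa/\{\beta N(1+\kappa)\}.$$

Let $\mathcal U_N(t)$ be the mean of $z^TJz/(2N)$ under couplings $tJ$. In the Gibbs model we assume that it does not jump:
$$\text{(i)}\qquad \lim_{t\downarrow1}\limsup_{N\to\infty}\{\mathcal U_N(t)-\mathcal U_N(1)\}=0.$$
For growing cubes in an integer lattice, with $J=\beta A$, this holds at every $\beta$, because the limiting free energy is convex and differentiable (Raoufi, 2020). Corollary 2 removes the assumption for arbitrary graphs by averaging over $\beta$.

For the local descriptions, put $r_i=\sum_jJ_{ij}$. Let $P$ be the symmetric stochastic matrix with
$$P_{ij}=J_{ij}/\{2(1+r_i+r_j)\}\qquad(i\ne j),$$
so that $P_{ii}\ge1/2$. Include each pair in $\mathcal E$ independently with probability $p_{ij}=\min\{1,4^n(P^n)_{ij}\}$. Then delete all edges at nodes whose degree exceeds $k_n=64^n$. Let $\pi_i$ be the law of the labels on $S_i$.

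The algorithm estimates these laws from $N$ symmetrized draws of the polynomial-time sampler of Randall & Wilson (1999). The error is $o_p(1)$ uniformly in $i$, and the proof of Theorem 2 allows for it.

### 3.2. The mis-clustering rate of the tuned algorithm

The rate is expressed through a simpler experiment, in which the covariates are replaced by
$$Y_s=sz+s^{1/2}Z,$$
with $Z$ an independent standard normal vector. Define
$$m_N(s)=N^{-1}E\|E(z\mid A,Y_s)\|^2,\qquad a_N(s)=N^{-1}E\|E(z\mid A,Y_s)\|_1.$$
The optimal labelling error in this experiment is $\{1-a_N(s)\}/2$.

In the blockmodel these functions converge to the corresponding values $m(s)$ and $a(s)$ at the root of a Poisson tree. In the Gibbs model they converge along subsequences, and we work along any such subsequence. Lemmas 1 and 2 give the properties of the label law that are needed. Theorem 1 treats the spectral step, and Theorem 2 the whole algorithm. All proofs are in the Supplementary Material.

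**Lemma 1** (Diminishing returns). *In both models, $m(s)/s$ is nonincreasing on $(0,\infty)$. In the Gibbs model, $s\,m_N'(s)\le m_N(s)$ for every $N$ and every nonnegative $J$.*

Since $m$ is nondecreasing, it follows that $m$ is continuous on $(0,\infty)$. A node's own observation gives $m(s)\ge s/(1+s)$. Put
$$\varphi(q)=\frac{\kappa^2q}{1+\kappa q},\qquad \mathcal B=\lim_{s\downarrow0}\frac{m(s)}s\in[1,\infty].$$
The ratio $m\{\rho\varphi(q)\}/q$ is continuous and strictly decreasing on $(0,1]$. It tends to $\rho\kappa^2\mathcal B$ at zero and is at most one at $q=1$. Hence
$$q=m\{\rho\varphi(q)\} \tag{2}$$
has exactly one positive root if $\rho\kappa^2\mathcal B>1$, and none otherwise. Let $q_*$ be this root, or zero if there is none, and let $s_*=\rho\varphi(q_*)$. Then $q_*$ is continuous in $\rho$ and tends to one as $\rho\to\infty$. By symmetry, $a(0)=0$.

**Lemma 2** (Local descriptions suffice). *The following hold in the blockmodel. In the Gibbs model they hold along a further subsequence of any subsequence.*

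*(a) For each order $n$ and each $s>0$, the empirical law of the $z_iF_i(Y_s)$ converges in probability to the law of a variable $\zeta$ with no atom at zero. Moreover,*
$$E(\zeta)=E(\zeta^2)=:m^{(n)}(s),\qquad E(\operatorname{sign}\zeta)=E|\zeta|=:a^{(n)}(s).$$

*(b) As $n\to\infty$, $m^{(n)}\to m$ and $a^{(n)}\to a$ uniformly on compact subsets of $(0,\infty)$.*

*(c) For every polynomial $p$, both $z^Tp(H)z/N$ and $\operatorname{tr}p(H)/N$ converge in probability to constants. The quantities $z^THz/N$ and $\operatorname{tr}H^2/N$ have the same limit $\mathcal B_n$, and $m^{(n)}(s)\le s\mathcal B_n$.*

The next result needs no model for the labels.

**Theorem 1** (Leading eigenvector). *Let $z$ and a positive-definite $G$ be deterministic, with $\|G\|$ and $\|G^{-1}\|$ bounded. Suppose that*
$$N^{-1}(\operatorname{tr}G,\ z^TGz,\ z^TG^2z,\ \operatorname{tr}G^2)\to(g_0,g_1,g_2,g_3),\qquad \rho\kappa^2g_1^2>g_3.$$
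*Take $\alpha=1/(g_0+\rho\kappa g_1)$. With probability tending to one, the leading eigenvalue of $\alpha\bar X\bar X^T-G^{-1}$ exceeds the others by a fixed positive amount. Its unit eigenvector satisfies, in probability,*
$$\frac{(x^Tz)^2}{N}\to\frac{\rho\kappa^2g_1^2-g_3}{\rho\kappa^2g_2+\kappa g_3}.$$

Taking $G=(\lambda I-L_\tau)^{-1}$ or $G=(\lambda I-L_\tau^2)^{-1}$ with $\lambda>1$ gives the two matrices of Binkiewicz et al. (2017), up to a shift. Formulae of this kind are familiar for spiked separable covariance matrices (Ding & Yang, 2021). The proof given here also supplies the coupling needed for Step 3.

**Theorem 2** (Mis-clustering rate). *In either model, the tuned algorithm satisfies*
$$\ell(\hat z)\le\tfrac12\{1-a(s_*)\}+o_p(1).$$

### 3.3. General lower bound

The next theorem applies to every estimator, whatever its running time and even if it knows all the model parameters.

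**Theorem 3** (Matching lower bound). *In either model,*
$$\inf_{\hat z}E\{\ell(\hat z)\}\to\tfrac12\{1-a(s_*)\},\qquad N^{-2}E\|zz^T-E(zz^T\mid A,X)\|_F^2\to1-q_*^2.$$

Thus the whole covariate matrix is worth one noisy copy of the labels at signal-to-noise ratio $s_*$, and the tuned algorithm extracts all of that value.

**Corollary 1** (Contribution of the graph). *A limiting error below $1/2$ is possible if and only if $\rho\kappa^2\mathcal B>1$. In that case Steps 1 and 2, suitably tuned, give $(x^Tz)^2/N$ bounded away from zero in probability. In the blockmodel and the Gibbs model, respectively,*
$$\mathcal B=\sum_{l=0}^\infty(d\vartheta^2)^l,\qquad \mathcal B=\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\sum_i\max_{|S|\le k}\sum_{j\in S}\Sigma_{ij}^2 .$$

**Remark 1** (Interpretation). Without the graph the threshold is $\rho\kappa^2=1$, so the graph divides the required number of covariates by $\mathcal B$. In the blockmodel this recovers the condition $d\vartheta^2+\rho\kappa^2>1$ of Lu & Sen (2023). For $J=\beta A$ on a path, $\mathcal B=\cosh2\beta$. On a lattice, $\mathcal B=\sum_j\{E(z_0z_j)\}^2$ is the bubble diagram of the Ising model. Strong couplings can make the communities unbalanced, so that even a constant guess beats $1/2$. Then $\mathcal B=\infty$, and Theorems 2 and 3 still give the exact optimum.

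**Corollary 2** (Arbitrary graphs). *Let $\mathcal R_N(A,\beta)$ be the expected mis-clustering rate of the tuned algorithm minus the Bayes risk, when $J=\beta L_\tau$. Without assuming (i), for every $\Lambda<\infty$,*
$$\sup_A\int_0^\Lambda\mathcal R_N(A,\beta)\,d\beta\to0,$$
*where the supremum is over all graphs on $N$ nodes.*

## 4. DISCUSSION

In these models, adding a graph matrix to the covariate Gram matrix loses nothing at the recovery threshold, provided the graph matrix is built from the label correlations. Local refinement then closes the remaining gap to the Bayes risk. By Lemma 1, equation (2) has no second positive root at which the refinement could stall.

The results are limited to two symmetric communities and isotropic Gaussian noise. For arbitrary graphs we have not proved (i) at every value of $\beta$. We analyse a variant of the iteration of Duranthon & Zdeborová (2023), with a spectral start and truncated belief propagation, and make no claim about their exact iteration. The proofs give no rate of convergence, and the search in §2.3 is designed for the proof rather than for practical speed. Finite-sample bounds and an extension to several communities remain open.

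## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemmas 1 and 2 for the blockmodel

#### S1.1. Reduction to a tree

Let $\mathcal T$ be a Galton–Watson tree with Poisson($d$) offspring and root $o$. Give the root a uniform label, and propagate labels with correlation $\vartheta$ across each edge. At any fixed radius, the labelled neighbourhoods of two given nodes converge in total variation to independent copies of that of $o$ (Mossel et al., 2015). Hence node averages of bounded functions of a neighbourhood, its labels and $Y_s$ converge in probability to their expectations on $\mathcal T$.

This gives the limits in Lemma 2(a) and (c). On the tree, $F_o$ is the conditional mean of $z_o$ given $\mathcal T$ and the observations on $S_o$. Also $H_{oj}=E(z_oz_j\mid\mathcal T)$ for $j\in S_o$. The stated identities follow. Finally, $F_o=\tanh\{(Y_s)_o+h\}$ with $h$ independent of $Z_o$, so there is no atom at zero.

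Let $\tilde m_n(s)$ be the second moment of the posterior mean of $z_o$ given $\mathcal T$ and $Y_s$ up to depth $n$. Let $m(s)$ be its increasing limit. The boundary irrelevance theorem of Yu & Polyanskiy (2024) applies to every $d$, every $\vartheta$ and every informative symmetric channel observed at the nodes. It states that also revealing the labels at depth $n$ adds vanishing information about $z_o$ as $n\to\infty$. Negative $\vartheta$ reduces to positive $\vartheta$ by flipping alternate generations.

Using only a neighbourhood gives $\liminf_Nm_N(s)\ge\tilde m_n(s)$. For the reverse bound, reveal all labels at distance at least $n$ from $i$. The posterior of the remaining labels is the tree posterior multiplied by factors for absent edges. For each unrevealed $j$, those factors multiply to
$$\exp\{-d-d\vartheta z_j1^Tz/N+o_p(1)\}=e^{-d}+o_p(1),$$
so they are negligible. Boundary irrelevance now gives $m_N(s)\to m(s)$.

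The ball of radius $2n$ in $\mathcal T$ has mean size at most $(1+d)^{2n}$. For $n\ge1+d$, therefore, $S_o$ is the full ball of radius $n$ except with probability at most $1/n$. Thus $m^{(n)}\to m$. Moreover,
$$E\|F(Y_s)-E(z\mid A,Y_s)\|_N^2\to m(s)-m^{(n)}(s). \tag{S1}$$
It follows that $a_N$ has a limit $a$, with $|a-a^{(n)}|^2\le m-m^{(n)}$. The functions $m^{(n)}$ are monotone, so their convergence is locally uniform once $m$ is known to be continuous. It remains to prove Lemma 1 and the inequality in (c).

#### S1.2. Diminishing returns

Fix a finite tree and a set $S$ of observed nodes. Let $m_S(s)$ be the second moment of the posterior mean at the root. We claim that
$$t^2m_S(s)\le m_S(t^2s)\qquad(0<t\le1). \tag{S2}$$

We use the following comparison of Evans et al. (2000). Suppose a bit passes through an edge of correlation $t$ and then through two independent symmetric channels. Giving each channel its own independent edge of correlation $t$ yields an experiment that is at least as informative.

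To verify this, condition on the magnitudes of the two log-likelihood ratios. The channels become binary, with outputs $y_1,y_2$ and correlations $\gamma_1\ge\gamma_2\ge0$. We may assume $\gamma_1>0$. Given the input, each output has the same mean in the two experiments. The mean of $y_1y_2$ is $\gamma_1\gamma_2$ in the first and $t^2\gamma_1\gamma_2$ in the second. In the second, replacing $y_2$ by a noisy copy of $y_1$ with correlation $\gamma_2/\gamma_1$ preserves the means and changes the product mean to $\gamma_2/\gamma_1$. Since $t^2\gamma_1\gamma_2\le\gamma_1\gamma_2\le\gamma_2/\gamma_1$, making this replacement with a suitable probability simulates the first experiment.

Now replace each Gaussian observation by $k$ observed leaves with correlation $(s/k)^{1/2}$. Place an edge of correlation $t$ above the root, which multiplies the second moment by $t^2$. Edges in series commute, so repeated use of the comparison moves this edge down to every observed leaf without losing information. The leaves then have correlation $(t^2s/k)^{1/2}$. Letting $k\to\infty$ and applying the central limit theorem to the log-likelihood ratios proves (S2).

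Thus $m_S(s)/s$ is nonincreasing. Expansion at zero gives its supremum:
$$m_S'(0)=\sum_{j\in S}\vartheta^{2\operatorname{dist}(o,j)}. \tag{S3}$$
Averaging over $\mathcal T$ proves the inequality in (c), and letting the depth grow proves Lemma 1. ∎

### S2. Proof of Lemmas 1 and 2 for the Gibbs model

Let $\nu_h(z)\propto\exp(z^TJz/2+h^Tz)$, with mean $\mu(h)$ and covariance $C(h)$. The posterior given $Y_s$ is $\nu_{Y_s}$. For $\delta\ge0$, write $E_\delta$ and $\mu^\delta$ for the expectation and mean under $\nu_{\delta1}$. Put $z^U=\prod_{j\in U}z_j$.

We use the random-cluster representation and its monotonicity in the couplings (Grimmett, 2006), together with four correlation inequalities. The first three are classical (Friedli & Velenik, 2017; Griffiths et al., 1970).

* **(F1)** Increasing functions are positively correlated under $\nu_h$, and $\nu_h$ increases stochastically with $h$.
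* **(F2)** For $h\ge0$, all $z^U$ have nonnegative means and covariances.
* **(F3)** Each $\mu_i^\delta$ is concave in $\delta\ge0$. Hence the row sums and the norm of $C(\delta1)$ are at most $1/\delta$.
* **(F4)** For every real field $h$, $0\le C_{ij}(h)\le\Sigma_{ij}$ (Ding et al., 2023, Corollary 1.3).

#### S2.1. Diminishing returns

Realize $Y_s$ as $sz$ plus a Brownian motion. The filtering equation is $d\mu(Y_s)=C(Y_s)\,dB_s$, where $B$ is the innovations Brownian motion. With $\bar C=E\{C(Y_s)\}$, Itô's isometry and (F4) give
$$Nm_N'(s)=E\|C(Y_s)\|_F^2\le\operatorname{tr}(\Sigma\bar C).$$
Bauerschmidt & Dagallier (2024) use (F4) along a related Gaussian flow.

The posterior mean does at least as well as the best linear estimator, so $\bar C\preceq\Sigma(I+s\Sigma)^{-1}$. Therefore $\operatorname{tr}\{(I+s\Sigma)\bar C\}\le\operatorname{tr}\Sigma=N$, and
$$sNm_N'(s)\le s\operatorname{tr}(\Sigma\bar C)\le N-\operatorname{tr}\bar C=Nm_N(s).$$
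This proves Lemma 1. The martingale property also gives $|a_N(s)-a_N(s')|^2\le|m_N(s)-m_N(s')|$. Both families are thus locally equicontinuous on $(0,\infty)$ and have subsequential limits.

Observing $Y=Y_s$ only on $S$, the same filtering equation and (F4) give
$$E\{\mu_i(Y_S)^2\}\le s\sum_{j\in S}\Sigma_{ij}^2. \tag{S4}$$

#### S2.2. A vanishing field leaves nearby correlations unchanged

Take any positive $\delta_N\to0$. Put $\mu^*=\mu^{\delta_N}$, $\Sigma^*=E_{\delta_N}(zz^T)$ and $\Delta=\Sigma^*-\Sigma$. By (F2) and (F4), $0\le\Delta_{ij}\le\mu_i^*\mu_j^*$. We show that
$$N^{-1}\sum_{i,j}(P^l)_{ij}\Delta_{ij}\to0\qquad\text{for every fixed }l. \tag{S5}$$
The passage from energies to other even correlations follows Lebowitz (1977).

Let $p(t,\delta)$ be $N^{-1}$ times the log-partition function with couplings $tJ$ and field $\delta1$. It is convex in $t$, and $0\le p(t,\delta)-p(t,0)\le\delta$. Hence, for $t>1$,
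$$\frac1{2N}\sum_{i,j}J_{ij}\Delta_{ij}\le\mathcal U_N(t)-\mathcal U_N(1)+\frac{\delta_N}{t-1}.$$
Since $P\le J$ off the diagonal and $\Delta_{ii}=0$, assumption (i) gives (S5) for $l=1$.

Two inequalities allow induction on $l$. First, draw $z\sim\nu_{\delta_N1}$ and $z'\sim\nu_0$ independently, and put $\varepsilon_i=z_iz_i'$. Given $\varepsilon$, the vector $z$ has a nonnegative field and nonnegative couplings $J_{xy}(1+\varepsilon_x\varepsilon_y)$. By (F2),
$$E\{z_jz_k(1-\varepsilon_j\varepsilon_k)(1-\varepsilon_i\varepsilon_j)\}\ge0.$$
Expanding gives $\Delta_{jk}\ge\Sigma^*_{ik}\Sigma_{ij}-\Sigma^*_{ij}\Sigma_{ik}$, and hence
$$\mu_i^*\mu_j^*\Delta_{ik}\le\Sigma^*_{ij}\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}. \tag{S6}$$

Second, $\mu_j^*\ge E_{\delta_N}[\tanh\{(Jz)_j\}]$. The function $\tanh x-x/\cosh^2r_j$ is odd and increasing on $[-r_j,r_j]$. By (F1), it has nonnegative mean at $x=(Jz)_j$. Therefore
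$$(P\mu^*)_j\le\mu_j^*+(J\mu^*)_j\le(1+\cosh^2r_j)\mu_j^*. \tag{S7}$$

Let $i,j,k$ be the positions at times $0,l,l+1$ of the chain $P$ started uniformly. By induction, $\Delta_{ij}+\Delta_{jk}\to0$ in probability. If $\Delta_{ik}>\epsilon$, then $\mu_i^*,\mu_k^*>\epsilon$. By (S7),
$$\operatorname{pr}(\mu_k^*>\epsilon,\ \mu_j^*\le\epsilon',\ r_j\le K)\le(1+\cosh^2K)\epsilon'/\epsilon.$$
Also $\operatorname{pr}(r_j>K)\le\Lambda^2/K^2$, because $\sum_jr_j^2=\|J1\|^2\le\Lambda^2N$. When $\mu_j^*>\epsilon'$, apply (S6). Letting $N\to\infty$, $\epsilon'\to0$ and $K\to\infty$ in turn proves (S5).

#### S2.3. Proof of Lemma 2(a) and (c)

Fix $n$ and a radius $b$. Let $\phi_i(z)$ be bounded even functions of the labels within distance $b$ of $i$ in $\mathcal E$. We show that their average concentrates given $\mathcal E$. Expand each $\phi_i$ in the boundedly many monomials $z^U$ with $|U|$ even, and take $\delta_N=N^{-1/2}$.

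Represent the field by an extra vertex. For even $U$, the mean of $z^U$ is the random-cluster probability that $U$ can be split into connected pairs. Couple the configurations with and without the field monotonically. If this event holds only with the field, some pair is connected only with the field. Thus
$$0\le\Delta_U:=E_{\delta_N}(z^U)-E_0(z^U)\le\sum_{j,k\in U}\Delta_{jk}.$$

The functions $\sum_{j\in U}z_j\pm z^U$ are increasing. As in Newman (1980), (F1) gives $\operatorname{cov}_{\delta_N}(z^U,z^V)\le\sum_{j\in U,k\in V}C_{jk}(\delta_N1)$. With (F2),
$$0\le\operatorname{cov}_0(z^U,z^V)\le\sum_{j\in U,k\in V}C_{jk}(\delta_N1)+\Delta_U+\Delta_V.$$

Two distinct nodes are at distance $l$ in $\mathcal E$ with probability at most $4^{nl}(P^{nl})_{jk}$. Each node belongs to boundedly many of the balls. Summing the last display and using (F3) and (S5) gives
$$E\Bigl\{\operatorname{var}\Bigl(N^{-1}\sum_i\phi_i\Bigm|\mathcal E\Bigr)\Bigr\}\to0.$$

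This applies to $z^Tp(H)z/N$. It also applies to the conditional mean, given $(z,\mathcal E)$, of a bounded average of the $z_iF_i(Y_s)$. The fluctuation due to $Z$ vanishes because each term depends on boundedly many others.

Changing one sampled pair alters boundedly many edges of $\mathcal E$. It therefore changes $\operatorname{tr}p(H)/N$, and the conditional means given $\mathcal E$, by $O(1/N)$. Since $\sum p_{ij}\le4^nN$, the Efron–Stein inequality removes the dependence on $\mathcal E$.

A diagonal subsequence gives the limits for all $n$, all polynomials and all rational $s$. Lipschitz continuity of $F$ extends them to every $s$. The identities hold because $F_i(Y_s)$ is a conditional mean and $H_{ij}=\Sigma_{ij}$ on $S_i$. The Gaussian coordinate $Z_i$ excludes an atom at zero, uniformly in $N$, as in §S1.1. Finally, (S4) gives $m^{(n)}(s)\le s\mathcal B_n$.

#### S2.4. Proof of Lemma 2(b)

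Fix $s$ and write $Y=Y_s$. Identity (S1) holds here too. As in §S1.1, it is enough to prove
$$\lim_{n\to\infty}\limsup_{N\to\infty}N^{-1}\sum_iE\{\mu_i(Y)-\mu_i(Y_{S_i})\}^2=0. \tag{S8}$$

By Markov's inequality, a given node loses an edge in the deletion step with probability at most $(1+4^n)4^n/64^n$. We may therefore ignore deletions. The graphs can then be coupled to increase with $n$, so the error in (S8) decreases with $n$. It thus suffices to prove (S8) along a further subsequence of any subsequence.

Choose one along which $1^T\mu^\delta/N$ converges for all rational $\delta>0$. Let $\delta_N\to0$ so slowly that
$$\lim_{\delta\downarrow0}\limsup_N\,1^T(\mu^\delta-\mu^*)/N=0. \tag{S9}$$
Let $J'$ be $J$ with the rows and columns having $r_i>K$ set to zero. Then
$$J'\le(2+4K)P\ \text{entrywise},\qquad \sum_{i,j}(J-J')_{ij}\le\frac{2\Lambda^2N}K,\qquad \|J-J'\|_F^2\le\frac{2\Lambda^3N}K. \tag{S10}$$

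For the proof only, introduce further conditionally independent observations $\xi_j\in\{-\delta,\delta\}$, with likelihood proportional to $e^{\xi_jz_j}$. The posterior given $(\xi,Y_S)$ is $\nu_{\xi+Y_S}$. We show that distant coordinates of $Y$ are irrelevant given $\xi$, and that $\xi$ can be replaced by one locally estimated sign.

*Step 1: distant observations.* Put $\chi_i(h)=\sum_jC_{ij}(h)$. For every $h$ and every positive integer $L$,
$$C_{ij}(h)\le2\sum_{l=0}^L\{(4J)^l\}_{ij}+\chi_i(h)/L. \tag{S11}$$

To see this, draw $z,z'$ independently from $\nu_h$. Given $z+z'$, the vector $(z-z')/2$ has, on the disagreement set, the zero-field law with couplings $2J$. Let $\mathcal K_i$ be the cluster of $i$ in its random-cluster representation, empty if $z_i=z_i'$. Then $C_{ij}=2\operatorname{pr}(j\in\mathcal K_i)$. Given the spins, edges are open independently with probabilities at most $4J_{xy}$. If $j\in\mathcal K_i$, either $|\mathcal K_i|>L$ or an open path of at most $L$ steps joins $i$ to $j$. Markov's inequality and a union bound give (S11).

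The estimator $1^T\xi/(\delta\tanh\delta)$ is unbiased for $1^Tz$ given $z$. Hence
$$N^{-1}\sum_iE\{\chi_i(\xi)\}=N^{-1}E\{\operatorname{var}(1^Tz\mid\xi)\}\le\coth^2\delta.$$

Fix $i$. Starting from $\xi$, reveal the $Y_j$ one at a time, taking $S_i$ first. Revealing $Y_j$ changes each current mean $\mu_k$ by
$$C_{kj}\,\frac{\tanh Y_j}{1+\mu_j\tanh Y_j}.$$
These changes all have the same sign. By the law of total covariance, each $C_{ik}$, and hence $\chi_i$, is a nonnegative supermartingale. The change in $\mu_i$ has conditional second moment at most $c_sC_{ij}^2$, where $c_s=E(e^{4|Y_j|})$.

Stop the process if $\chi_i>M$, which happens with probability at most $E\{\chi_i(\xi)\}/M$. Call $i$ covered if $S_i$ contains every $j$ with $\sum_{l\le L}\{(4J)^l\}_{ij}>\epsilon$. For covered $i$, before stopping, (S11) bounds $C_{ij}$ by $2\epsilon+M/L$ outside $S_i$. Summing the orthogonal martingale increments gives
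$$E|\mu_i(\xi+Y)-\mu_i(\xi+Y_{S_i})|\le\frac{2E\{\chi_i(\xi)\}}M+\Bigl[c_s\Bigl(2\epsilon+\frac ML\Bigr)E\{\chi_i(\xi)\}\Bigr]^{1/2}.$$
For fixed $\delta$, the average of the right side is arbitrarily small for suitable $M,L,\epsilon$.

Almost all nodes are covered when $n$ is large. Indeed, $\|J^l-J'^l\|_F\le l\Lambda^{l-1}\|J-J'\|_F$. By (S10), outside a proportion $O(1/K)$ of rows, replacing $J$ by $J'$ changes every entry of $\sum_{l\le L}(4J)^l$ by at most $\epsilon/2$. In the other rows, each required $j$ has $(P^l)_{ij}\ge c(K,L,\epsilon)>0$ for some $l\le L$. Since $P_{jj}\ge1/2$,
$$4^n(P^n)_{ij}\ge2^n(P^l)_{ij}\qquad(l\le n), \tag{S12}$$
so $p_{ij}=1$ for large $n$. We conclude that, for each $\delta>0$,
$$\lim_n\limsup_NN^{-1}\sum_iE|\mu_i(\xi+Y)-\mu_i(\xi+Y_{S_i})|=0. \tag{S13}$$

*Step 2: the chain spreads from nodes with nonvanishing mean.* We show that
$$\lim_{l\to\infty}\limsup_NN^{-1}\sum_i\mu_i^*\|P^le_i\|=0. \tag{S14}$$
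Fix $k$, and call $x,y$ close if $\|P^l(e_x-e_y)\|\le k^{-2}$. The eigenvalues of $P$ lie in $[0,1]$, so
$$\sum_{x,y}P_{xy}\|P^l(e_x-e_y)\|^2=2\operatorname{tr}\{P^{2l}(I-P)\}\le N/l.$$
By (S10), pairs that are not close have total $J$-weight at most $N\epsilon'$, where $\epsilon'=2\Lambda^2/K+(2+4K)k^4/l$.

Let $U$ be the component of $i$ in the graph of close pairs. If $|U|\ge k$, choose a connected subset $V\ni i$ of size $k$. Then $\|P^le_i\|\le\|P^l1_V/k\|+1/k\le2k^{-1/2}$. If $|U|<k$, fix all spins outside $U$ at $+1$. By (F1) and $\partial\mu_i/\partial h_x\le1$,
$$\mu_i^*\le\sum_{x\in U}\Bigl(\delta_N+\sum_{y\notin U}J_{xy}\Bigr).$$
The average in (S14) is therefore at most $2k^{-1/2}+k(\delta_N+\epsilon')$. Let $N,l,K,k$ tend to infinity in that order.

*Step 3: a local sign.* In this step and the next, $i$ is uniform. The symbol $o(1)$ denotes convergence to zero in probability as $N\to\infty$, $n\to\infty$, $l\to\infty$ and $\delta\to0$, in that order. Define
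$$\bar\mu_i=(P^l\mu^*)_i,\qquad \gamma_i=\frac{(P^l\xi)_i}{\delta\tanh\delta},\qquad \hat\gamma_i=\sum_{j\in S_i}\frac{(P^l)_{ij}Y_j}{s\,p_{ij}},$$
and let $\sigma_i,\hat\sigma_i$ be the signs of $\gamma_i,\hat\gamma_i$. We claim that
$$E\{\mu_i^\delta-\sigma_i\mu_i(\xi)\}=o(1),\qquad \min\{\mu_i^\delta,\operatorname{pr}(\hat\sigma_i\ne\sigma_i)\}=o(1). \tag{S15}$$

By (F1) and (S9), $|\mu_i(\xi)|\le\mu_i^\delta=\mu_i^*+o(1)$. Fix $\epsilon>0$. Nodes with $\mu_i^*<\epsilon$ contribute at most $2\epsilon+o(1)$ to either quantity.

Let $U$ be the set of nodes with $\mu_i^*\ge\epsilon$ and $\bar\mu_i<\epsilon^2$. Since $P^l\succeq11^T/N$,
$$\epsilon|U|^2/N\le\epsilon1_U^TP^l1_U\le1_U^T\bar\mu\le\epsilon^2|U|.$$
Thus $|U|\le\epsilon N$.

For the remaining nodes, (S14) gives $\|P^le_i\|=o(1)$. By (S5), (F2), (F3) and (S9),
$$E\{\mu_i(\xi)\gamma_i\}=\sum_j(P^l)_{ij}\Sigma_{ij}\ge\mu_i^*\bar\mu_i-o(1),$$
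$$E(\gamma_i^2)\le(P^l\mu^\delta)_i^2+(\delta^{-1}+\coth^2\delta)\|P^le_i\|^2=\bar\mu_i^2+o(1).$$
The first inequality implies $E|\gamma_i|\ge\bar\mu_i-o(1)$. With the second, it gives $E(|\gamma_i|-\bar\mu_i)^2=o(1)$. Substituting into the first and dividing by $\bar\mu_i\ge\epsilon^2$ yields $E\{\sigma_i\mu_i(\xi)\}\ge\mu_i^*-o(1)$.

Both $\gamma_i$ and $\hat\gamma_i$ estimate $(P^lz)_i$. By (S12), their mean squared errors are at most
$$\coth^2\delta\,\|P^le_i\|^2,\qquad (1+1/s)2^{-n}+\|P^le_i\|^2/s,$$
respectively. Since $|\gamma_i|$ concentrates at $\bar\mu_i\ge\epsilon^2$, their signs disagree with probability $o(1)$. As $\epsilon$ was arbitrary, (S15) follows.

*Step 4: removing the extra observations.* For any $S$, the conditional mean of $\mu_i(\delta1+Y_S)$ given $z$ increases with $z$. Its mean under $\nu_{\delta1}$ is $\mu_i^\delta$, and $\nu_{\delta1}$ dominates $\nu_\xi$. Also $\mu_i(\delta1+Y_S)\ge\mu_i(\xi+Y_S)$, and the latter has conditional mean $\mu_i(\xi)$ given $\xi$. Together with the symmetric statement, this gives
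$$E\{|\mu_i(\sigma\delta1+Y_S)-\mu_i(\xi+Y_S)|\mid\xi\}\le\mu_i^\delta-\sigma\mu_i(\xi)\qquad(\sigma=\pm1).$$

Take $S=S_i$ and $\sigma=\sigma_i$. Adding the two inequalities also shows that replacing $\sigma_i$ by $\hat\sigma_i$ costs at most $2\min\{\mu_i^\delta,\operatorname{pr}(\hat\sigma_i\ne\sigma_i)\}$. By (S13) and (S15),
$$E|\mu_i(\xi+Y)-\mu_i(\hat\sigma_i\delta1+Y_{S_i})|=o(1).$$

Given $\mathcal E$, the second term is a function of $Y_{S_i}$ bounded by one. Conditioning on $Y$ shows that it also approximates $\mu_i(Y)$. The best such approximation in mean square is $\mu_i(Y_{S_i})$, which proves (S8). ∎

### S3. Proof of Theorem 1

#### S3.1. State evolution

We use Theorem 1 and Corollary 2 of Berthier et al. (2020). With $\bar W=N^{-1/2}W$, they concern
$$V^t=\bar W^T\mathsf f_t(Z^t)-c_t\mathsf h_{t-1}(V^{t-1}),\qquad Z^{t+1}=\bar W\mathsf h_t(V^t)-c_t'\mathsf f_t(Z^t).$$
The maps are deterministic and uniformly Lipschitz, $\mathsf h_{-1}=0$, and $Z^0$ is deterministic with $\|Z^0\|_N$ convergent.

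Every uniformly pseudo-Lipschitz function of finitely many iterates then equals, up to $o_p(1)$, its expectation under independent centred Gaussian processes $(Z^t)_{t\ge1}$ and $(V^t)_{t\ge0}$. These have independent, identically distributed coordinates, with
$$\operatorname{cov}(V_1^t,V_1^r)=\lim N^{-1}E\{\mathsf f_t(Z^t)^T\mathsf f_r(Z^r)\},$$
$$\operatorname{cov}(Z_1^{t+1},Z_1^{r+1})=\lim N^{-1}E\{\mathsf h_t(V^t)^T\mathsf h_r(V^r)\}.$$
The variances must be positive, and $c_t,c_t'$ must be the limits of $N^{-1}E(\operatorname{div}\mathsf f_t)$ and $N^{-1}E(\operatorname{div}\mathsf h_t)$. The theorem also assumes that such Gaussian inner products converge. By equicontinuity this holds along subsequences, which suffices because our conclusions do not depend on the subsequence.

Fix $z$, $s_0>0$ and uniformly Lipschitz maps $f_t$ with $f_t(0)=0$. Suppose recursively that
$$N^{-1}E\bigl\{z^Tf_t(Y_{s_t}),\ \|f_t(Y_{s_t})\|^2,\ \operatorname{div}f_t(Y_{s_t})\bigr\}\to(\varrho_t,\psi_t,c_t),\qquad\varrho_t>0,$$
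and set
$$\theta_t=\frac{\kappa\varrho_t}{\kappa\varrho_t^2+\psi_t},\qquad s_{t+1}=\rho\varphi(\varrho_t^2/\psi_t).$$
Start from an oracle observation $y^0=Y_{s_0}$ and $v^{-1}=0$, and iterate
$$w^t=f_t(y^t),\qquad v^t=\theta_t(\bar X^Tw^t-c_tv^{t-1}),\qquad y^{t+1}=\bar Xv^t-\rho\theta_tw^t. \tag{S16}$$

Condition on $u$ and $y^0$, and apply the cited theorem with
$$\mathsf f_t(Z)=f_t(s_tz+Z),\qquad \mathsf h_t(V)=\theta_t(\kappa^{1/2}\varrho_tu+V).$$
Then $z^T\mathsf f_t/N\to\varrho_t$, while both $\kappa^{1/2}u^T\mathsf h_t/N$ and $\|\mathsf h_t\|_N^2$ tend to $s_{t+1}$. We have $\bar X=\kappa^{1/2}zu^T/N+\bar W$, and $\|\bar X\|$ is bounded with probability tending to one. Induction on $t$ therefore gives
$$\|y^t-s_tz-Z^t\|_N+\|v^t-\mathsf h_t(V^t)\|_N=o_p(1).$$
In particular, $y^t$ behaves like $Y_{s_t}$ in pseudo-Lipschitz functions.

#### S3.2. An approximate eigenvector

Take $f_t(y)=Gy$ and
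$$s_0=\frac{\rho\kappa^2g_1^2-g_3}{\kappa g_1^2+g_2}>0.$$
Then $\varrho_0=s_0g_1$, $\psi_0=s_0^2g_2+s_0g_3$ and $c_0=g_0$. Substitution gives $\theta_0=\theta:=1/(\rho\kappa g_1)$ and $s_1=s_0$, so all parameters are constant in $t$. Also $\alpha=\theta/(1+\theta g_0)$ and $\rho\theta^2g_3<1$.

For $t\ge2$, the covariance recursion gives, up to $o_p(1)$,
$$\|y^{t+1}-y^t\|_N^2=\|v^t-v^{t-1}\|_N^2=\rho\theta^2g_3\|y^t-y^{t-1}\|_N^2.$$
These differences decay geometrically. Since $v^t-\alpha\bar X^Tw^t=\alpha g_0(v^t-v^{t-1})$ and $G^{-1}w^t=y^t$, we obtain
$$\|v^t-\alpha\bar X^Tw^t\|_N\to0,\qquad \|(\alpha\bar X\bar X^T-G^{-1}-\rho\theta I)w^t\|_N\to0 \tag{S17}$$
in probability, as $N\to\infty$ and then $t\to\infty$.

#### S3.3. The eigengap

The matrices $X$ and $W$ agree on vectors orthogonal to $u$. By rank-one interlacing, the second eigenvalue is at most the largest eigenvalue of $\alpha\bar W\bar W^T-G^{-1}$. This equals $\max_{r\ge0}\{\Xi(r)-r^2/\alpha\}$, where
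$$\Xi(r)=\max_{\|x\|=\|v\|=1}(2r\,x^T\bar Wv-x^TG^{-1}x).$$

Apply the Sudakov–Fernique inequality for processes with equal means (Adler & Taylor, 2007). It bounds $E\{\Xi(r)\}$ by the expected maximum with $x^TWv$ replaced by $x^TZ+v^TZ'$, for independent standard normal vectors $Z,Z'$. For small $\lambda>0$, completing the square then gives
$$E\{\Xi(r)\}\le2r(R/N)^{1/2}-\lambda+r^2N^{-1}\operatorname{tr}(G^{-1}-\lambda I)^{-1}.$$
The normalized trace is $g_0+\lambda g_3+O(\lambda^2)+o(1)$.

The maximizing $r$ is at most $\alpha\|\bar W\|$, and $\Xi$ is Lipschitz in $r$ with constant $2\|\bar W\|$. Gaussian concentration on a finite net therefore bounds the second eigenvalue by
$$-\lambda+\frac{\rho}{1/\theta-\lambda g_3-O(\lambda^2)}+o_p(1)=\rho\theta-\lambda(1-\rho\theta^2g_3)+O(\lambda^2)+o_p(1).$$
For small $\lambda$, this lies below $\rho\theta$ by a fixed amount.

Since $\|w^t\|_N^2\to\psi_0>0$, (S17) now shows that the leading eigenvalue tends to $\rho\theta$. In the same iterated limit,
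$$\min_{\sigma=\pm1}\|w^t-\sigma(N\psi_0)^{1/2}x\|_N\to0. \tag{S18}$$
Hence $(x^Tz)^2/N\to\varrho_0^2/\psi_0$, which simplifies to the stated formula. ∎

### S4. Proof of Theorem 2

There is nothing to prove if $q_*=0$, so suppose $q_*>0$. Holding out $o(N)$ columns does not change $\rho$.

It suffices to work along a subsequence on which Lemma 2 holds. Pass to a further one on which the limits in (c), and the conditional expectations corresponding to (a), converge almost surely. We may then condition on $(A,z,\mathcal E)$ and apply §S3. All parameters chosen below depend only on the deterministic limits.

*Initialization.* By (2), $\rho\kappa^2m(s_*)/s_*=1+\kappa q_*>1$. Lemma 2(b) and (c) give an order $n_0$ with $\rho\kappa^2\mathcal B_{n_0}>1$. For $G=H_++\eta I$, the limits $g_0,\ldots,g_3$ exist by polynomial approximation. Since $H_+\succeq H$ and $\|H_+\|_F\le\|H\|_F$,
$$g_1\ge\mathcal B_{n_0},\qquad g_3\le(\mathcal B_{n_0}^{1/2}+\eta)^2.$$
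Thus Theorem 1 applies for small rational $\eta$. Let $s_0>0$ be as in its proof.

*The oracle iteration.* Run (S16) with $f_t(y)=Gy$ up to time $t_0$, and with $f_t=F$ afterwards. By Lemma 2(a), in the second phase
$$\varrho_t=\psi_t=m^{(n)}(s_t),\qquad c_t=1-m^{(n)}(s_t),\qquad s_{t+1}=\rho\varphi\{m^{(n)}(s_t)\},$$
starting from $s_{t_0+1}=s_0$.

The map $s\mapsto\rho\varphi\{m(s)\}$ is continuous and nondecreasing. By Lemma 1, it lies above the diagonal on $(0,s_*)$ and below it afterwards. Its iterates from $s_0$ therefore converge to $s_*$.

Fix $\epsilon>0$. By Lemma 2(b), we can choose $T$ and then $n$ so that $w=w^{t_0+T}$ satisfies, with probability tending to one,
$$\max\Bigl\{\Bigl|\frac{|z^Tw|}N-q_*\Bigr|,\ \bigl|\|w\|_N^2-q_*\bigr|,\ \Bigl|\frac{\|w\|_1}N-a(s_*)\Bigr|,\ \Bigl|\frac{|z^T\operatorname{sign}w|}N-a(s_*)\Bigr|\Bigr\}\le\epsilon. \tag{S19}$$
The sign function can be approximated by Lipschitz functions because $\zeta$ has no atom at zero. For the same reason, (S19) is stable under small perturbations of $w$ in $\|\cdot\|_N$.

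*Removing the oracle.* In Algorithm 1, take
$$(\omega_{01},\omega_{02},\omega_{03})=(\alpha\psi_0^{1/2},\ 0,\ \rho\theta_0\psi_0^{1/2}),\qquad (\omega_{t1},\omega_{t2},\omega_{t3})=\theta_{t_0+t}(1,\ c_{t_0+t},\ \rho)\quad(t\ge1).$$
These values do not depend on $t_0$. By (S17) and (S18), the first update matches the oracle update at time $t_0$, up to a global sign and an error that vanishes as $t_0\to\infty$. The remaining updates are finitely many odd Lipschitz maps. Letting $t_0\to\infty$ transfers (S19) to Algorithm 1, with a slightly larger $\epsilon$.

By the eigengap and Lipschitz continuity, the scalars may be replaced by nearby rationals.

The estimation error in the $\pi_i$ is also harmless. It changes $G$ and $G^{-1}$ by $o_p(1)$ in norm. It changes $F_i(y)$ by $o_p(1)$, uniformly over $i$ and over $y$ with $|y_j|\le M$ on $S_i$. When $\|y\|_N$ is bounded, only $O(N/M^2)$ nodes fail this restriction. Hence the change in $F(y)$ is $o_p(1)$ in $\|\cdot\|_N$.

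For large $N$, therefore, one fixed setting in the search satisfies (S19) with $2\epsilon$ in place of $\epsilon$.

*Selection.* Given $z$ and a candidate $\hat z$, the entries of $N^{-1/2}X'^T\hat z$ are independent centred normal variables with variance $1+\kappa(\hat z^Tz/N)^2$. Their mean square has error exceeding $\epsilon$ with probability at most $2\exp(-cN^{1/2})$. A union bound over the $O(N)$ candidates shows that the selected candidate has overlap within $o_p(1)$ of the best. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### S5. Proof of Theorem 3

Work along a subsequence on which Lemma 2 holds. That lemma does not involve $\rho$, so §S4 applies for every $\rho>0$.

Let $X^{(r)}$ contain the first $r$ of an unlimited supply of columns $x_1,x_2,\ldots$ from (1). Define
$$\Omega_r=N^{-1}E(zz^T\mid A,X^{(r)}),\qquad \Psi(q)=\kappa q-\log(1+\kappa q).$$
Then $\Psi'=\varphi$, and $\Omega_r$ is a positive-semidefinite martingale with trace one. By convexity, $E\{\operatorname{tr}\Psi(\Omega_r)\}$ increases with $r$ and lies in $[0,\Psi(1)]$. Helly's theorem gives a further subsequence along which
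$$E\{\operatorname{tr}\Psi(\Omega_{\lfloor\rho N\rfloor})\}\to\Upsilon(\rho)\qquad(\rho>0).$$

If $q_*(\rho)>0$, let $w$ be the output of Algorithm 1 satisfying (S19), and put $b=w/\|w\|$. This is a function of the data and independent randomness, so
$$E(b^T\Omega_Rb)=E\{(b^Tz)^2\}/N\ge q_*-O(\epsilon)-o(1). \tag{S20}$$
Jensen's inequality and $\epsilon\to0$ give
$$\Upsilon(\rho)\ge\Psi\{q_*(\rho)\}. \tag{S21}$$
This is trivial when $q_*=0$. We next show that it is an equality.

Given $z$, a new column is normal with covariance $I+\kappa zz^T/N$. Given $(A,X^{(r)})$, it has covariance $I+\kappa\Omega_r$. The normal law maximizes entropy for a given covariance, so
$$2I(z;x_{r+1}\mid A,X^{(r)})\le E\{\log\det(I+\kappa\Omega_r)\}-\log(1+\kappa)=\Psi(1)-E\{\operatorname{tr}\Psi(\Omega_r)\}.$$

As $\rho\to\infty$, the error in Theorem 2 tends to zero, because $a(s_*)\ge q_*\to1$. By Fano's inequality, the limiting entropy per node of $z$ given the data also tends to zero; the global sign costs only $\log2$. Writing $\mathcal H$ for entropy and summing over $r$ gives
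$$\limsup_N\frac{2\mathcal H(z\mid A)}N\le\int_0^\infty\{\Psi(1)-\Upsilon(\rho)\}\,d\rho.$$

The identity of Guo et al. (2005) gives, for every $s$,
$$2\mathcal H(z\mid A)\ge2I(z;Y_s\mid A)=N\int_0^s\{1-m_N(t)\}\,dt.$$
Consequently
$$\int_0^\infty\{1-m(s)\}\,ds\le\int_0^\infty\{\Psi(1)-\Upsilon(\rho)\}\,d\rho, \tag{S22}$$
and the left side is at most $2\log2$.

For $0<q\le1$, Lemma 1 shows that $q_*(\rho)<q$ exactly when $m\{\rho\varphi(q)\}<q$. Writing $|\cdot|$ for Lebesgue measure, Tonelli's theorem gives
$$\begin{aligned}\int_0^\infty[\Psi(1)-\Psi\{q_*(\rho)\}]\,d\rho&=\int_0^1\varphi(q)\,|\{\rho:q_*(\rho)<q\}|\,dq\\&=\int_0^1|\{s:m(s)<q\}|\,dq=\int_0^\infty\{1-m(s)\}\,ds.\end{aligned}$$
Together with (S22), this forces equality in (S21) almost everywhere. Since $\Upsilon$ is monotone and $q_*$ is continuous, equality holds everywhere. By the same monotonicity, whenever $R/N\to\rho$,
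$$E\{\operatorname{tr}\Psi(\Omega_R)\}\to\Psi(q_*). \tag{S23}$$

On $[0,1]$, with $c=\kappa^2/\{2(1+\kappa)^2\}$,
$$\Psi(x)-\Psi(y)-\varphi(y)(x-y)\ge c(x-y)^2.$$
If $q_*=0$, then (S23) gives $E\|\Omega_R\|_F^2\to0$, and both claims follow.

If $q_*>0$, apply this inequality to the eigenvalues of $\Omega_R$ and $q_*bb^T$. Weight each pair by the squared inner product of the eigenvectors, and sum. Since $\varphi(0)=0$,
$$c\|\Omega_R-q_*bb^T\|_F^2\le\operatorname{tr}\Psi(\Omega_R)-\Psi(q_*)-\varphi(q_*)(b^T\Omega_Rb-q_*).$$
By (S20) and (S23), the expectation is at most $O(\epsilon)+o(1)$. Hence $E\|\Omega_R\|_F^2\to q_*^2$, which is the second claim.

For any estimator $\hat z$, (S19) now gives
$$\begin{aligned}\Bigl(\frac{E|\hat z^Tz|}N\Bigr)^2\le\frac{E(\hat z^T\Omega_R\hat z)}N&\le\frac{q_*E\|b\|_1^2}N+E\|\Omega_R-q_*bb^T\|_F\\&\le a(s_*)^2+O(\epsilon^{1/2})+o(1).\end{aligned}$$
The bound is uniform in $\hat z$. Letting $\epsilon\to0$ and using Theorem 2 proves the first claim. ∎

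### S6. Proof of Corollary 1

We have $a(s_*)>0$ exactly when $q_*>0$, that is, when $\rho\kappa^2\mathcal B>1$. The statement about the eigenvector follows from the initialization in §S4.

In the blockmodel, $\tilde m_n(s)/s$ increases both as $n$ grows and as $s$ decreases. The two limits may therefore be exchanged, and (S3) gives the formula.

In the Gibbs model, let $\mathcal B(k,N)$ be the average in the statement. Equations (S4) and (S8) give $m(s)/s\le\lim_k\limsup_N\mathcal B(k,N)$.

Conversely, take $|S|\le k$ and put $c=\sum_{j\in S}\Sigma_{ij}^2$. The statistic $f=\sum_{j\in S}\Sigma_{ij}(Y_s)_j$ has $E(z_if)=sc$ and $E(f^2)\le sc(1+sk)$. By the Cauchy–Schwarz inequality, $E\{\mu_i(Y_s)^2\}\ge sc/(1+sk)$. Hence
$$\mathcal B(k,N)\le(1+sk)\,m_N(s)/s.$$
Let $N\to\infty$, $s\to0$ and $k\to\infty$ in turn. ∎

### S7. Proof of Corollary 2

Take any sequence of graphs. The mean of $z^TL_\tau z/(2N)$ is nondecreasing in $\beta$ and lies in $[0,1/2]$. By Helly's theorem, every subsequence has a further subsequence along which these means converge to a monotone function. Assumption (i) holds at every continuity point of that function, and so at all but countably many $\beta$.

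At each such $\beta$, Theorems 2 and 3 apply along every further subsequence on which $m_N$ and $a_N$ converge. Therefore $\mathcal R_N(A,\beta)\to0$. Bounded convergence shows that the integral tends to zero. Since the graphs were arbitrary, so does its supremum. ∎
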